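# Finite-Sample Cramér–Rao Theory for General Parametric Models via Quantitative Differentiation

Claude

*Autonomous unpublished manuscript*

## Abstract

In parametric estimation, we see $n$ samples from an unknown member $P_\theta$ of a known family and want to recover $\theta\in\mathbb R^d$. Classical theory says that the best error is eventually Gaussian with the Cramér–Rao covariance, but not when this happens. For location families, smoothed Fisher information gives a finite-sample answer. We give one for every family whose Hellinger distance is locally within a factor $\kappa$ of Euclidean distance, with no further smoothness assumption. (1) One Newton step on a smoothed score approximates the posterior to squared Hellinger distance $\epsilon$, except during $\mathrm{poly}(d,\kappa)\cdot\tilde O(1/\epsilon)$ doublings of $n$. Every Gaussian approximation can be forced to fail during $\Omega(1/\epsilon)$ doublings. (2) The Bayes risk is within a factor $1\pm\epsilon$ of the smoothed Cramér–Rao bound, except during $\mathrm{poly}(\kappa/\epsilon)$ doublings. This count is *independent of the dimension*, and for priors of bounded radius it starts from $n$ linear in $d$. Both results rest on a dimension-free linearization of the smoothed score.

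## 1 Introduction

Estimating a parameter as accurately as possible is a basic problem of statistics. A family $(P_\theta)_{\theta\in\mathbb R^d}$ is known, and we must estimate $\theta$ from $n$ independent samples of $P_\theta$. For a fixed regular model, as $n\to\infty$, the best error is $N(0,\mathcal I(\theta)^{-1}/n)$, where $\mathcal I$ is the Fisher information. The Bernstein–von Mises theorem adds that the posterior becomes Gaussian with the same covariance (van der Vaart, 1998). The sample size at which this happens can be arbitrarily large, because the model may have structure too fine for $n$ samples to resolve.

Gupta, Lee, Price and Valiant (2022) and Gupta, Lee and Price (2023a) dealt with this for location families. They add Gaussian noise to the samples and attain the Cramér–Rao bound of the smoothed distribution, with error terms that do not depend on its fine structure. The second paper closes by asking for a rate of convergence for parameters other than location. We answer this question.

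Let $h(P,Q)=2\|\sqrt p-\sqrt q\|_{L^2}$ be the Hellinger distance. We call a model **$\kappa$-conditioned** if

$$\kappa^{-1}\min(|\theta-\theta'|,1)\le h(P_\theta,P_{\theta'})\le|\theta-\theta'|\qquad\text{for all }\theta,\theta'.\tag{1}$$

This is our only assumption on the model. It is the classical condition for estimating $\theta$ at the rate $\sqrt{d/n}$ *up to constants*. After rescaling, it holds for the inverse problem $x=F(\theta)+N(0,\mathrm{Id})$ with any bi-Lipschitz $F$. It also holds for every Gaussian-smoothed location family with finite covariance. It gives no control on second derivatives, on higher moments of the score, or on the continuity of $\mathcal I(\theta)$.

**Smoothing the parameter.** For a standard Gaussian $Z$, define

$$p_{y,s}(x)=\mathbb E\,p_{y+\sqrt sZ}(x),\qquad g_s(x;y)=\nabla_y\log p_{y,s}(x),\qquad \mathcal I_s(y)=\mathbb E_{x\sim p_{y,s}}[g_sg_s^\top].$$

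In a location family, $\mathcal I_s$ is the smoothed Fisher information of Gupta et al. at radius $\sqrt s$.

Two things change in general. First, we cannot turn a sample of the model into a sample of the smoothed model. Second, fine structure can *hurt*. To illustrate, let $x\sim N(F(\theta),1)$, where $F'$ alternates between $1/2$ and $1$ on intervals of length $w$. When $n^{-1/2}\ll w\ll\sqrt s$, the smoothed bound is about $16/(9n)$, while the best average risk is about $5/(2n)$.

Since $w$ is arbitrary, exceptional sample sizes can occur arbitrarily late. We show that there are few of them. Define the **logarithmic size** of a set of integers as $\sum 1/n$ over the set. An interval $[n,2n]$ has logarithmic size about $\log2$, so this quantity counts doublings.

**Our results.** The first result is a Bernstein–von Mises theorem with a model-independent guarantee.

**Theorem 1.1** (Low-dimensional estimation, informal; see Theorem 3.1). *Take any $\kappa$-conditioned model and a Gaussian prior. Beyond an explicit polynomial threshold on $n$, the output $(\hat\theta,\hat\Sigma)$ of Algorithm 2 satisfies*

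$$\mathbb E\,h^2\big(\text{posterior},\,N(\hat\theta,\hat\Sigma)\big)\le\epsilon$$

*for all $n$ outside a set of logarithmic size $\mathrm{poly}(d,\kappa)\,\epsilon^{-1}\log^3(1/\epsilon)$.*

The dependence on $\epsilon$ is optimal up to the logarithms, however the Gaussian is chosen.

**Theorem 1.2** (Lower bound). *For every small $\epsilon$ and every $N$, there is a $2$-conditioned model with $d=1$ with the following property. Under the prior $N(0,1)$, the set of $n\ge N$ for which*

$$\mathbb E\inf_{\gamma\text{ Gaussian}}h^2(\text{posterior},\gamma)>\epsilon$$

*has logarithmic size $\Omega(1/\epsilon)$.*

Our main result removes the dependence on dimension for squared error.

**Theorem 1.3** (High-dimensional estimation). *For $\kappa\ge1$ and $0<\epsilon<1$, put $\alpha=c\,\epsilon^4\kappa^{-24}$ and $K=\alpha^{-15}$, where $c$ is a universal constant. Take any $\kappa$-conditioned model in any dimension, and let $\theta\sim N(y_0,\sigma^2\mathrm{Id})$. Then for all*

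$$n\ge K\big(d\log(2+|y_0|+\sigma\sqrt d)+\sigma^{-2}\big)$$

*outside a set of logarithmic size at most $K$,*

$$\inf_{\hat\theta}\mathbb E|\hat\theta-\theta|^2=(1\pm\epsilon)\,\frac{\mathbb E\operatorname{Tr}\big(\mathcal I_R(y)+\alpha\,\mathrm{Id}\big)^{-1}}{n},$$

*where $R=\alpha^{-5}/n$ and $y\sim N(y_0,(\sigma^2-R)\mathrm{Id})$.*

So the condition that gives the right rate also gives the right constant, at all but a bounded number of scales. The smoothing radius is a constant multiple of $n^{-1/2}$. For the prior $N(0,\mathrm{Id}/d)$, the threshold on $n$ is linear in $d$. The upper bound remains true if the ridge $\alpha\,\mathrm{Id}$ is deleted.

Underlying this is a statement for *every* $n$, Theorem 4.1. A single estimator, given no prior, has nearly Gaussian error at the smoothed Cramér–Rao covariance around every point where an explicit roughness is small. No estimator does appreciably better there.

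### 1.1 Notation

The densities $p_\theta(x)$ are jointly measurable, with respect to a $\sigma$-finite measure $\nu$ on a standard Borel space. We write $x^k=(x_1,\dots,x_k)$ and $N(y,s)=N(y,s\,\mathrm{Id})$. The norm $|\cdot|$ is Euclidean, $\|\cdot\|$ is that of $L^2(\nu)$, $\|\cdot\|_F$ is the Hilbert–Schmidt norm, and $\|U\|_p=(\mathbb E|U|^p)^{1/p}$. Mutual information is $I(\cdot;\cdot)$, and $W_2$ is the Wasserstein distance. The constants $c,C$ and those hidden in $\lesssim$ are universal.

Recall that $h^2=8(1-\int\sqrt{pq})$ is jointly convex, subadditive over products, and at most $4\,\mathrm{KL}$.

Let $\Psi(\theta)=2\sqrt{p_\theta}\in L^2(\nu)$. Put $\Psi_s(y)=\mathbb E\,\Psi(y+\sqrt sZ)$ and $D_s(y)=\nabla\Psi_s(y)$. The **energy** and the **roughness** are

$$e_s(y)=\frac{\operatorname{Tr}\mathcal I_s(y)+\|\mathcal I_s(y)\|_F^2+\|D_s(y)\|_F^2}{d},\qquad \omega_R(y)=\frac1R\int_0^R\Big(\mathbb E\,e_s(y+\sqrt{R-s}\,Z)-e_R(y)\Big)ds.$$

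Roughness is the average energy gained near $y$ by smoothing less than $R$. Structure far below scale $R$ contributes little to it.

## 2 Related work

Finite-sample location estimation has been developed further for unknown symmetric distributions (Gupta, Lee and Price, 2023b) and for two-point testing rates (Compton and Valiant, 2025; Wang and Gao, 2026). These works rely on translation structure.

For general models, Le Cam (1973) and Birgé (1983) obtained rates from Hellinger geometry, up to constants. Le Cam (1970) showed that a Lipschitz condition as in (1) implies differentiability in quadratic mean almost everywhere. This yields asymptotic efficiency, but without a rate.

Finite-sample results with sharp constants include Spokoiny (2012), Panov and Spokoiny (2015), Kasprzak, Giordano and Broderick (2022) and Katsevich (2023). They assume quantitative smoothness of the log-likelihood or of its expectation. The last two reach $n\gg d^2$ in total variation, which is a stronger metric than the one in our high-dimensional result. Like them, we pass from scores to distributions through Gaussian functional inequalities. We know of no earlier finite-sample efficiency theorem under (1) alone, even for $d=1$.

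Quantitative differentiation says that a Lipschitz map is nearly affine at most places and scales (Dorronsoro, 1985). Our approximation of $\Psi$ by the Taylor polynomial of its heat evolute follows Hytönen and Naor (2019). We also borrow the chain rule for predictive distributions (Yang and Barron, 1999), and the use of weak side information to regularize a posterior (Montanari, 2008).

## 3 Low-dimensional parameter estimation

This section gives the algorithm and an overview. The complete analysis is in Appendix A. The local step is Le Cam's one-step estimator with a smoothed score, as in Gupta, Lee and Price (2023a), except that the samples are not perturbed.

> **Algorithm 1: Local smoothed estimator**
>
> **Input parameters:** the model, smoothing variance $b$, samples $x^n$, starting point $Y$.
> 1. Let $\hat{\mathcal I}(Y)$ be $\mathcal I_b(Y)$ with all eigenvalues below $1/(nb)$ raised to $1/(nb)$.
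> 2. Return $\hat\Sigma=(n\hat{\mathcal I}(Y))^{-1}$ and $\hat\theta=Y+\hat\Sigma\sum_ig_b(x_i;Y)$.

Suppose that $\theta\sim N(Y,b)$ given $Y$. Then each sample, taken alone, has the smoothed density $p_{Y,b}$. The samples are dependent, but Theorem 5.3 shows that their joint score is still nearly linear unless the energy changes near scale $1/n$. The expected energy is monotone and bounded, so it changes appreciably at few scales.

**Getting an initial estimate.** Lemma C.1 gives an estimate $\tilde\theta$ with error about $\kappa^2\sqrt{d/n}$. After we add enough noise to it, its density is at most a constant times that of the ideal starting point. This holds conditionally on the samples, so we can reuse them.

> **Algorithm 2: Global smoothed estimator**
>
> **Input parameters:** the model, samples $x^n$, radius $\rho$, accuracy $\epsilon$.
> 1. Let $\ell=C\log(d\kappa/\epsilon)$, $M=C\kappa^4d^2\ell$ and $b=M/n$.
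> 2. Compute $\tilde\theta$ from Lemma C.1, and draw $Y\sim N\big(\tilde\theta,(1-\frac1{2d})b\big)$.
> 3. Run Algorithm 1 from $Y$ on the same samples.

**Theorem 3.1.** *Let the model be $\kappa$-conditioned, let $0<\epsilon<1/2$, and let $\rho\ge2$. Let $\theta=y+\sigma Z$, where $y$ is any random vector independent of $Z$, with $|y|\le\rho$ and $\sigma\sqrt d\le\rho$. Among all*

$$n\ge\max\big(C\kappa^4\ell^2d\log\rho,\;M^2/(\epsilon\sigma^2)\big),$$

*those for which Algorithm 2 has $\mathbb E\,h^2(\mathrm{Law}(\theta\mid x^n),N(\hat\theta,\hat\Sigma))>\epsilon$ form a set of logarithmic size $O(d^6\kappa^8\ell^3/\epsilon)$.*

At the remaining $n$, the ellipsoids of $N(\hat\theta,\hat\Sigma)$ have their nominal coverage up to $\sqrt\epsilon$, on average over the prior.

## 4 High-dimensional parameter estimation

The complete analysis for this section is in Appendix B. Write $\mathbb E_y$ for expectation when $\theta\sim N(y,R)$.

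**Theorem 4.1.** *Let the model be $\kappa$-conditioned, and let $0<\alpha\le c\kappa^{-4}$. For any $n$, put*

$$R=\frac{\alpha^{-5}}n,\qquad\Sigma(y)=\frac{(\mathcal I_R(y)+\alpha\,\mathrm{Id})^{-1}}n,\qquad\beta(y)=\kappa^6\big(\alpha^{1/4}+\alpha^{-12}\omega_R(y)\big).$$

*(a) For every $y$ and every estimator, $\mathbb E_y|\hat\theta-\theta|^2\ge(1-C\beta(y))\operatorname{Tr}\Sigma(y)$.*

*(b) There is a single estimator such that, for every $y$ with $n\ge\alpha^{-2}d\log(2+|y|)$,*

$$\mathbb E_y|\hat\theta-\theta|^2\le(1+C\beta(y))\operatorname{Tr}\Sigma(y),\qquad W_2^2\big(\mathrm{Law}_y(\hat\theta-\theta),N(0,\Sigma(y))\big)\le C\beta(y)\operatorname{Tr}\Sigma(y).$$

The local analysis is already dimension-free. The difficulty is the starting point. With $b=O(1/n)$, noise of variance $b$ cannot hide an initial error of length $\sqrt{d/n}$.

We therefore begin with the posterior mean $m$ of an observer who is *given* an ideal starting point, and recover $m$ without that point. The starting point carries only a small multiple of $d$ nats beyond the samples. By the chain rule, it barely changes the prediction of the next sample. When the roughness is small, the square root of this prediction is nearly an affine image of $m$.

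We would now like to invert $\Psi$ using (1). However, $m$ may be an atypical point, at which $\Psi$ is far from its affine approximation. So we first take a random step along an estimated tangent space, then invert, and then undo the step.

## 5 Linearity of the smoothed score

This section uses only the upper bound in (1). Fix $R>0$ and a possibly random center $y$. For an independent standard Brownian motion $B$, let

$$\theta_s=y+B_{R-s}\quad(0\le s\le R),\qquad\theta=\theta_0,\qquad\mathcal F_s=\sigma(\theta_t:t\ge s).$$

Thus $\theta\sim N(\theta_s,s)$ given $\mathcal F_s$. Given the path, the samples are i.i.d. from $P_\theta$. Abbreviate $\mathcal I_s=\mathcal I_s(\theta_s)$, $D_s=D_s(\theta_s)$ and $S_s=g_s(x_1;\theta_s)$. For $0<a\le b\le R$, define

$$\mathcal E(s)=\mathbb E\,e_s(\theta_s),\qquad\Lambda(a,b)=\frac1a\int_0^a(\mathcal E(s)-\mathcal E(b))\,ds.$$

Note that $\Lambda(b,b)=\mathbb E\,\omega_b(\theta_b)$.

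We use four standard facts.

- **(F1)** Tweedie's formula: $S_s=\mathbb E[\theta-\theta_s\mid x_1,\mathcal F_s]/s$.
- **(F2)** Itô's isometry. Let $f$ be Hilbert-valued with $f(\theta)$ square integrable, let $f_s=f*N(0,s)$, and let $H$ be linear. Both may depend on $\mathcal F_b$. Then
$$\mathbb E|f(\theta)-f_b(\theta_b)-H(\theta-\theta_b)|^2=\int_0^b\mathbb E\|\nabla f_s(\theta_s)-H\|_F^2\,ds.$$
- **(F3)** Föllmer's entropy formula (see Lehec, 2013), applied given $x_1$: $I(\theta;x_1\mid\mathcal F_a)=\frac12\int_0^a\mathbb E|S_s|^2ds$.
- **(F4)** The Gaussian transport, log-Sobolev and Poincaré inequalities (see Bakry, Gentil and Ledoux, 2014). If $\gamma$ is Gaussian with covariance at most $b\,\mathrm{Id}$, then
$$W_2^2(\pi,\gamma)\le2b\,\mathrm{KL}(\pi\|\gamma)\le b^2\!\int|\nabla\log(\pi/\gamma)|^2d\pi,\qquad\operatorname{Var}_\gamma f\le b\!\int|\nabla f|^2d\gamma.$$

**Lemma 5.1.** *We have $\mathcal I_s\preceq\mathrm{Id}$, and $D_s$ has operator norm at most $1$. Hence $0\le\mathcal E\le3$. For $0<s\le t\le R$,*

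$$\mathbb E|S_s-S_t|^2+\mathbb E\|\mathcal I_s-\mathcal I_t\|_F^2+\mathbb E\|D_s-D_t\|_F^2\le d\,(\mathcal E(s)-\mathcal E(t)).$$

*Proof.* For almost every $x$, the convolution $p_{y,s}(x)$ is smooth in $y$, and is either positive or identically zero. By convexity of $h^2$, the smoothed family satisfies the upper bound in (1). Fatou's lemma applied to difference quotients gives $\mathcal I_s\preceq\mathrm{Id}$. The bound on $D_s$ holds because $\Psi$ is $1$-Lipschitz.

Given $\mathcal F_s$, the sample has density $p_{\theta_s,s}$. Since gradients commute with convolution, Bayes' rule gives $\mathbb E[S_s\mid x_1,\mathcal F_t]=S_t$. Therefore

$$\mathbb E[\mathcal I_s\mid\mathcal F_t]-\mathcal I_t=\mathbb E[(S_s-S_t)(S_s-S_t)^\top\mid\mathcal F_t]\succeq0.$$

Taking traces handles the first term. For the second, the same positivity shows that the last term below is nonnegative:

$$\mathbb E\|\mathcal I_s\|_F^2-\mathbb E\|\mathcal I_t\|_F^2=\mathbb E\|\mathcal I_s-\mathcal I_t\|_F^2+2\,\mathbb E\operatorname{Tr}\big(\mathcal I_t(\mathcal I_s-\mathcal I_t)\big).$$

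For the third, use $\mathbb E[D_s\mid\mathcal F_t]=D_t$. ∎

**Lemma 5.2** (Few rough scales). *For constants $0<A\le A'$,*

$$\sum_{n\ge A'/R}\frac1n\,\Lambda\Big(\frac An,\frac{A'}n\Big)\le3\Big(2+\log\frac{A'}A\Big).$$

*Proof.* By Lemma 5.1, $-d\mathcal E$ is a positive measure of mass at most $3$. We have $\Lambda(a,b)\le\int_{(0,b]}\min(1,s/a)\,(-d\mathcal E(s))$. For each $s$, the sum $\sum_{n\le A'/s}\frac1n\min(1,ns/A)$ is at most $2+\log(A'/A)$. ∎

Now take $k$ samples and two scales $0<a<b\le R$. Define

$$\Xi=\frac{\mathbb E[\theta-\theta_a\mid x^k,\mathcal F_a]}a,\qquad T=\sum_{i\le k}g_b(x_i;\theta_b),\qquad L=T-k\,\mathcal I_b(\theta_a-\theta_b).$$

By Tweedie's formula, $\Xi$ is the score of the *joint* likelihood smoothed at scale $a$, evaluated at $\theta_a$. The vector $L$ is affine in $\theta_a$, as the score of a Gaussian would be.

**Theorem 5.3** (Linearity of the smoothed score).

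$$\mathbb E|\Xi-L|^2\le kd\,\big[(1+4kb)\Lambda(a,b)+2ka\big].$$

*Proof.* Write $\Lambda=\Lambda(a,b)$ and $J=\mathbb E|S_b|^2$. We compare both squared norms and the inner product with $kJ$.

**The norm of $\Xi$.** The samples are independent given $\theta$, so mutual information is subadditive. A shift in mean is at most $W_2$, so (F4), (F3) and Lemma 5.1 give

$$\frac a2\,\mathbb E|\Xi|^2\le I(\theta;x^k\mid\mathcal F_a)\le k\,I(\theta;x_1\mid\mathcal F_a)=\frac k2\int_0^a\mathbb E|S_s|^2ds\le\frac{ka}2(J+d\Lambda).$$

**The norm of $L$.** Let $f(v)=\int g_b(x;\theta_b)\,p_v(x)\,d\nu$. Then $f_b(\theta_b)=0$. For $s<b$, (F1) gives

$$\nabla f_s(\theta_s)=\frac{\mathbb E[S_b(\theta-\theta_s)^\top\mid\mathcal F_s]}s=\mathbb E[S_bS_s^\top\mid\mathcal F_s]=\mathcal I_s+\mathbb E[(S_b-S_s)S_s^\top\mid\mathcal F_s].$$

Bessel's inequality says that $\|\mathbb E\,UV^\top\|_F^2\le\mathbb E|U|^2$ whenever $\mathbb E\,VV^\top\preceq\mathrm{Id}$. Apply it conditionally with $V=S_s$. By (F2), Lemma 5.1 and the monotonicity of $\mathcal E$,

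$$\mathbb E|f(\theta)-\mathcal I_b(\theta-\theta_b)|^2\le2d\int_0^b(\mathcal E(s)-\mathcal E(b))\,ds\le2db\Lambda.$$

Given the path, $T$ is a sum of $k$ i.i.d. vectors with mean $f(\theta)$. Since $\mathbb E|\theta-\theta_a|^2=ad$, we get

$$\mathbb E|L|^2\le kJ+k^2(4db\Lambda+2ad).$$

**The inner product.** The vector $L$ is a function of $(x^k,\mathcal F_a)$, and $\theta-\theta_a$ has mean zero given $\mathcal F_a$. Hence

$$\mathbb E\langle\Xi,L\rangle=\frac{\mathbb E\langle\theta-\theta_a,T\rangle}a=k\,\mathbb E\langle S_a,S_b\rangle=kJ.$$

Expanding $\mathbb E|\Xi-L|^2$ completes the proof. ∎

**Corollary 5.4.** *Suppose $2a\le b$ and $kb\ge1$. Let $\mathcal G_k=\sigma(x^k,\mathcal F_b)$, $\Gamma=(k\mathcal I_b+\mathrm{Id}/b)^{-1}$ and $\mu=\theta_b+\Gamma T$. Then*

$$\mathbb E\,W_2^2\big(\mathrm{Law}(\theta\mid\mathcal G_k),N(\mu,\Gamma)\big)\lesssim dk^2b^2\big(b\Lambda(a,b)+a\big).$$

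*Proof.* At $\theta_a$, the log-density of $\mathrm{Law}(\theta_a\mid\mathcal G_k)$ has gradient $\Xi-(\theta_a-\theta_b)/(b-a)$. That of $N(\mu,\Gamma)$ has gradient $L-(\theta_a-\theta_b)/b$. The two prior terms differ in mean square by at most $2da^2/b^3\le2dk^2a$. Apply Theorem 5.3 and (F4), using $\Gamma\preceq b\,\mathrm{Id}$. Replacing $\theta_a$ by $\theta$ costs $O(ad)$. ∎

## 6 Conclusion and Future Work

Every well-conditioned parametric model follows its smoothed Cramér–Rao bound at all but a bounded number of scales. The bound depends on neither the model nor the dimension. For posterior normality in fixed dimension, the worst-case number of exceptional doublings is $\tilde\Theta(1/\epsilon)$.

Several limitations remain. The exponents in Theorem 1.3 are large, and we do not know whether $\tilde O(1/\epsilon)$ exceptional doublings suffice independently of $d$. Our guarantees average over the parameter, and they do not give subgaussian tails. The initial estimate searches a net, and the estimator of Theorem 4.1 comes from a minimax argument. It would be useful to know which models admit efficient algorithms.

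## A Complete analysis of low-dimensional parameter estimation

### A.1 Proof of Theorem 3.1

Use the path of Section 5 with $R=\sigma^2$, $k=n$, $b=M/n$ and $a=c\epsilon/(d^2M^2n)$. Write $\Lambda=\Lambda(a,b)$. The assumption on $n$ and Lemma C.1 give

$$b/R\le\epsilon/M,\qquad b^2/R\le1/n,\qquad\|\tilde\theta-\theta\|_\ell\lesssim\kappa^2\sqrt{\ell d/n}.$$

Let $\gamma_v$ be the Gaussian returned by Algorithm 1 from the starting point $v$. Its covariance is at most $b\,\mathrm{Id}$, and its score at $\theta_a$ is

$$\hat L(v)=\sum_ig_b(x_i;v)-n\hat{\mathcal I}(v)(\theta_a-v).$$

**Step 1: the eigenvalue floor rarely matters.** Let $W$ be the Wasserstein distance in Corollary 5.4, and let $Q=\mathbb E[|\theta-\tilde\theta|^2\mid\mathcal G_n]$. Suppose $\mathcal I_b$ has an eigenvalue below $1/M$. Then $\Gamma$ has an eigenvalue above $b/2$, and comparing standard deviations in that direction gives $\sqrt{b/2}\le W+\sqrt Q$. By Markov's inequality, this event has probability at most

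$$8\,\mathbb EW^2/b+(8/b)^{\ell/2}\,\mathbb E|\theta-\tilde\theta|^\ell\lesssim dM^2(\Lambda+na)+e^{-\ell}.$$

The event lies in $\mathcal F_b$. On it $|\hat L(\theta_b)-L|\le|\theta_a-\theta_b|/b$, and off it $\hat L(\theta_b)=L$. Together with Theorem 5.3, this gives

$$b\,\mathbb E|\Xi-\hat L(\theta_b)|^2\lesssim d^2M^2(\Lambda+na)+de^{-\ell}.\tag{2}$$

**Step 2: replacing $\theta_b$ by $Y$.** Given $(y,\theta_a,x^n)$, the Brownian bridge formula says that $\theta_b\sim N(\tilde\theta-u,\tau)$, where

$$u=\tilde\theta-\theta_a-\frac{b-a}{R-a}(y-\theta_a),\qquad\tau=\frac{(b-a)(R-b)}{R-a}\in\Big[\big(1-\tfrac1{4d}\big)b,\;b\Big].$$

Under the same conditioning, $Y\sim N(\tilde\theta,\tau')$ with $\tau'=(1-\frac1{2d})b$. The ratio of the density of $Y$ to that of $\theta_b$ is at most

$$(\tau/\tau')^{d/2}\exp\frac{|u|^2}{2(\tau-\tau')}\le2\exp(2d|u|^2/b).$$

Define the cutoff $\chi=\min\big(1,(2-2|u|\sqrt{d/b})_+\big)$. Where $\chi>0$, the ratio is at most $2e^2$. Hence

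$$\mathbb E\,\chi^2|\Xi-\hat L(Y)|^2\lesssim\mathbb E|\Xi-\hat L(\theta_b)|^2.\tag{3}$$

Also $\|u\|_\ell\lesssim\kappa^2\sqrt{\ell d/n}$, so $\Pr(\chi<1)\le e^{-\ell}$ by the choice of $M$. As a function of $\theta_a$, the cutoff satisfies $|\nabla\chi|^2\le(4d/b)\mathbf 1_{\chi<1}$ almost everywhere.

**Step 3: from scores to densities.** Let $\pi=\mathrm{Law}(\theta_a\mid y,x^n)$ and $\gamma=\gamma_Y$. At $\theta_a$,

$$\nabla\log(\pi/\gamma)=\Xi-\hat L(Y)-\frac{\theta_a-y}{R-a}.$$

Apply the Poincaré inequality to $f=\chi\sqrt{\pi/\gamma}$. Since $\int f\,d\gamma\le\int\sqrt{\pi\gamma}$,

$$1-\Big(\int\sqrt{\pi\gamma}\Big)^2\le\int(1-\chi^2)\,d\pi+b\int\Big(2|\nabla\chi|^2+\tfrac12\chi^2|\nabla\log(\pi/\gamma)|^2\Big)d\pi.$$

With (2) and (3), we obtain

$$\mathbb E\,h^2(\pi,\gamma)\lesssim d^2M^2(\Lambda+na)+de^{-\ell}+db/R.$$

**Step 4: from $\theta_a$ to $\theta$.** Given $y$, the pairs $(\theta_a,x^n)$ and $(\theta,x^n)$ have the same second marginal. So the expected $h^2$ between the two posteriors equals the $h^2$ between the two joint laws. Up to a constant, this is at most

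$$h^2\big(N(y,R-a),N(y,R)\big)+\sup_vh^2\big(\mathbb E\,P^{\otimes n}_{v+\sqrt aZ},P_v^{\otimes n}\big)\lesssim da^2/R^2+nad\lesssim nad.$$

Convexity of $h^2$ removes the conditioning on $y$. Our choices of $a$, $\ell$ and $M$ now give

$$\mathbb E\,h^2\big(\mathrm{Law}(\theta\mid x^n),\gamma_Y\big)\le\epsilon/2+Cd^2M^2\Lambda(a,b).$$

An exceptional $n$ therefore has $\Lambda\gtrsim\epsilon/(d^2M^2)$. Both $na$ and $nb$ are independent of $n$, and $\log(b/a)\lesssim\ell$. By Lemma 5.2, the exceptional set has logarithmic size $O(d^2M^2\ell/\epsilon)$. ∎

### A.2 Proof of Theorem 1.2

Let $J=\lfloor c/\epsilon\rfloor$. For a large integer $Q$, put $w_j=Q^{-j}$. Take $P_\theta=N(F(\theta),\mathrm{Id})$ in $\mathbb R^{1+2J}$, where

$$F(\theta)=\frac1{\sqrt2}\Big(\theta,\;\Big(\frac{w_j}{\sqrt J}\cos\frac\theta{w_j},\;\frac{w_j}{\sqrt J}\sin\frac\theta{w_j}\Big)_{j\le J}\Big).$$

This curve has unit speed, and $h^2(P_\theta,P_{\theta'})=8(1-e^{-|F(\theta)-F(\theta')|^2/8})$. Using the first coordinate for the lower bound, we get (1) with $\kappa=2$.

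Fix $j$, and let $n=\tau/w_j^2$ with $\tau\in[1,2]$. Write a candidate parameter as $\theta+w_jt$, where $\theta$ is the true one. Its likelihood is proportional to

$$\exp\big(\sqrt\tau\langle\xi,G(t)\rangle-\tau|G(t)|^2/2\big),\qquad G(t)=\frac{F(\theta+w_jt)-F(\theta)}{w_j},$$

where $\xi$ is a standard Gaussian vector. Rotating each coordinate plane preserves the law of $\xi$. After such rotations, the $i$-th plane of $G(t)$ is

$$\frac{w_i}{w_j\sqrt{2J}}\Big(\sin\frac{w_jt}{w_i},\;\cos\frac{w_jt}{w_i}-1\Big).$$

Let $Q\to\infty$. The planes with $i<j$ become linear in $t$, and those with $i>j$ vanish. The prior becomes flat, and the first coordinate supplies an integrable dominating function. Thus the posterior of $t$ converges in $L^1$, uniformly in $\tau$, to the density proportional to

$$\varphi(t)\exp\big(\eta(\xi_1\sin t+\xi_2\cos t)+\eta^2\cos t\big).$$

Here $\eta^2=\tau/(2J)$ and $\varphi=N(\xi_0/\sqrt\lambda,1/\lambda)$, with $\lambda=\frac\tau2(1+\frac{j-1}J)\in[\frac12,2]$. The variables $\xi_0,\xi_1,\xi_2$ are independent standard Gaussians.

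With constant probability, $|\xi_0|\le1$ and $1\le|(\xi_1,\xi_2)|\le2$. On this event, the square root of the limit density is, in $L^2$,

$$\sqrt\varphi\,\Big(\text{constant}+\frac\eta2(\xi_1\sin t+\xi_2\cos t)\Big)+O(\eta^2).$$

Any Gaussian within Hellinger distance $O(\eta)$ of $\varphi$ has square root $\sqrt\varphi\cdot(\text{a quadratic polynomial})+O(\eta^2)$. A nonzero sinusoid is not a quadratic. By compactness, our sinusoids stay a constant distance from all quadratics in $L^2(\varphi)$. So for small $\eta$, the limit is at Hellinger distance $\Omega(\eta)$ from every Gaussian.

For large $Q$, the expectation in the theorem is therefore $\Omega(1/J)$, and so exceeds $\epsilon$, throughout each of the $J$ intervals $[Q^{2j},2Q^{2j}]$. These intervals are disjoint and lie above $N$. ∎

## B Complete analysis of high-dimensional parameter estimation

Use the path of Section 5 with the scales

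$$a=\alpha^3/n,\qquad b=\alpha^{-1}/n,\qquad t=\alpha^{-2}/n,\qquad R=\alpha^{-5}/n.$$

The center $y$ may be random. Put $\omega=\mathbb E\,\omega_R(y)$ and $\delta=\alpha+\alpha^{-11}\omega$. Since $\mathcal E$ is nonincreasing,

$$\Lambda(a,b)\le R\omega/a=\alpha^{-8}\omega,\qquad\mathcal E(s)-\mathcal E(R)\le R\omega/s.\tag{4}$$

Since $0\preceq\mathcal I_R\preceq\mathrm{Id}$, we also have

$$d/(2n)\le\operatorname{Tr}\Sigma(y)\le d/(\alpha n).\tag{5}$$

### B.1 Local estimation

Let $m_k=\mathbb E[\theta\mid\mathcal G_k]$ and $\Sigma_k=(k\mathcal I_R(y)+\mathrm{Id}/b)^{-1}$, so that $\Sigma_n=\Sigma(y)$.

**Lemma B.1.** *For $n/2\le k\le n$,*

$$\mathbb E\,W_2^2\big(\mathrm{Law}(\theta\mid\mathcal G_k),N(m_k,\Sigma_k)\big)\lesssim\delta d/n.$$

*In particular, $\|\theta-m_k\|_2=\sqrt{\mathbb E\operatorname{Tr}\Sigma_k}\pm O(\sqrt{\delta d/n})$.*

*Proof.* Corollary 5.4 and (4) give the first bound with $N(\mu,\Gamma)$ in place of $N(m_k,\Sigma_k)$. Matching the means can only decrease $W_2$.

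The function $v\mapsto(kv+1/b)^{-1/2}$ has Lipschitz constant $kb^{3/2}/2$ on $[0,\infty)$. A scalar Lipschitz function has the same Lipschitz constant on symmetric matrices in the Frobenius norm. By Lemma 5.1 and (4),

$$\mathbb E\|\Gamma^{1/2}-\Sigma_k^{1/2}\|_F^2\le n^2b^3\,\mathbb E\|\mathcal I_b-\mathcal I_R\|_F^2\le\alpha^{-7}\omega\,d/n.$$

This bounds the cost in $W_2^2$ of changing the covariance. The second claim follows from the triangle inequality. ∎

### B.2 Global estimation

**Lemma B.2.** *Suppose $n\ge\alpha^{-2}d/2$. Suppose also that some function $\tilde\theta$ of the first $\lceil n/2\rceil$ samples satisfies $\|\tilde\theta-\theta\|_4\lesssim\kappa^2\sqrt{d/n}$. Then, over estimators that see only $x^n$,*

$$\inf_{\hat\theta}\mathbb E|\hat\theta-\theta|^2\le\mathbb E\big[(1+C\beta(y))\operatorname{Tr}\Sigma(y)\big].$$

*Proof.* By the Brownian bridge formula, $\theta_s=\theta+\frac sR(y-\theta)+\zeta_s$, where $\zeta_s\sim N(0,s(1-s/R))$ is independent of $(y,\theta,x^n)$. For $s\le t$, this gives

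$$\mathbb E|\theta_s-\zeta_s-\tilde\theta|^2\lesssim\kappa^4d/n+s^2d/R\lesssim\kappa^4d/n.\tag{6}$$

Define the affine map $A(v)=\Psi_R(y)+D_R(v-y)$. By (F2) and Lemma 5.1,

$$\mathbb E\|\Psi(\theta)-A(\theta)\|^2=\int_0^R\mathbb E\|D_s-D_R\|_F^2\,ds\le dR\omega\le\delta d/n.\tag{7}$$

**Step 1: the starting point barely affects prediction.** Let $k_0=\lfloor(1-\sqrt\alpha)n\rfloor$. Conditional mutual information is at most the expected KL divergence to any reference law that depends only on the conditioning variables. Take $N(\tilde\theta,b(1-b/R))$ as the reference law for $\theta_b$. The chain rule, data processing and (6) give

$$\sum_{k=k_0}^{n-1}I(\theta_b;x_{k+1}\mid x^k)\le I(\theta_b;y,\theta\mid x^{k_0})\lesssim\frac{\kappa^4d}{nb}=\kappa^4\alpha d.$$

Fix the $k$ with the smallest summand, and write $m=m_k$ and $\mathcal G=\mathcal G_k$. Consider the predictive densities $q=\mathbb E[p_\theta\mid x^k]$ and $q'=\mathbb E[p_\theta\mid\mathcal G]$. By the Markov property, the summand equals $\mathbb E\,\mathrm{KL}(q'\|q)$. There are at least $\sqrt\alpha\,n$ summands, so

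$$\mathbb E\|2\sqrt q-2\sqrt{q'}\|^2\lesssim\kappa^4\sqrt\alpha\,d/n.\tag{8}$$

**Step 2: the prediction encodes $m$.** We claim that

$$\mathbb E\|2\sqrt{q'}-A(m)\|^2\lesssim\delta d/n.\tag{9}$$

Fix a point $x$ of the sample space. Put $\psi=\Psi(\theta)(x)$ and $\lambda=A(\theta)(x)$, and write $\|U\|_{\mathcal G}=\mathbb E[U^2\mid\mathcal G]^{1/2}$. Then $2\sqrt{q'(x)}=\|\psi\|_{\mathcal G}$ and $A(m)(x)=\mathbb E[\lambda\mid\mathcal G]$. Since $\psi\ge0$, we have $|\lambda|-\lambda\le2|\psi-\lambda|$. Hence

$$|2\sqrt{q'(x)}-A(m)(x)|\le3\|\psi-\lambda\|_{\mathcal G}+\Delta,\qquad\Delta:=\|\lambda\|_{\mathcal G}-\mathbb E[|\lambda|\mid\mathcal G]\ge0.$$

The first term is controlled by (7).

To bound $\Delta$, let $u=u(x)$ be the gradient of $v\mapsto A(v)(x)$, so that $\int|u|^2d\nu=\|D_R\|_F^2\le d$. Write $\lambda=\lambda_0+\xi$, where $\lambda_0=A(\theta_b)(x)$ and $\xi=\langle u,\theta-\theta_b\rangle$. We bound $\Delta$ in two ways.

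- It is at most the conditional standard deviation of $|\lambda|$, so $\Delta\le\|\xi\|_{\mathcal G}$.
- The inequality $\|\lambda\|_{\mathcal G}\le(\|\lambda\|_{\mathcal G}^2+\lambda_0^2)/(2|\lambda_0|)$ gives $\Delta\le\big\||\lambda|-|\lambda_0|\big\|_{\mathcal G}^2/(2|\lambda_0|)\le\|\xi\|_{\mathcal G}^2/(2|\lambda_0|)$.

Given $\mathcal F_b$, the variable $\xi$ is a centered Gaussian of variance $\tau=b|u|^2$. Therefore $\mathbb E[\Delta^2\mid\mathcal F_b]\le\min(\tau,\tau^2/\lambda_0^2)$. The integral of this bound over $\lambda_0\in\mathbb R$ is $4\tau^{3/2}$.

Given $y$, the variable $\lambda_0$ is Gaussian with variance $(R-b)|u|^2$. If $u\ne0$, its density is at most $C/(|u|\sqrt R)$, and if $u=0$ then $\Delta=0$. Thus

$$\mathbb E[\Delta^2\mid y]\lesssim b|u|^2\sqrt{b/R}=\alpha|u|^2/n.$$

Integrating over $x$ proves (9).

**Step 3: estimating the tangent space.** We have $D_t(v)=\mathbb E[\Psi(v+\sqrt tZ)Z^\top]/\sqrt t$. Bessel's inequality gives $\|D_t(v)-D_t(v')\|_F\le|v-v'|/\sqrt t$.

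Put $\tilde D=D_t(\tilde\theta+\zeta_t)$, and let $z\sim N(0,b)$ be independent of everything else. Compare $\tilde D$ with $D_t(\theta_t)$ using (6), and compare the latter with $D_R$ using Lemma 5.1 and (4). This gives

$$\mathbb E\|(\tilde D-D_R)z\|^2\lesssim b\Big(\frac{\kappa^4d}{nt}+\frac{dR\omega}t\Big)=(\kappa^4\alpha+\alpha^{-4}\omega)\frac dn.\tag{10}$$

**Step 4: the point $w=m+z$ is typical.** Given $\mathcal G$, the law of $w$ is $N(m,\Sigma_k)*N(0,b\,\mathrm{Id}-\Sigma_k)$. Convolving with a common law does not increase $W_2$, and $W_2^2$ is jointly convex. Since $\Sigma_k$ depends only on $y$, Lemma B.1 gives

$$\mathbb E\,W_2^2\big(\mathrm{Law}(w\mid y),\,N(y,(R+b)\mathrm{Id}-\Sigma_k)\big)\lesssim\delta d/n.$$

This Gaussian is within squared distance $db^2/R=\alpha^3d/n$ of $N(y,R)=\mathrm{Law}(\theta\mid y)$. The function $v\mapsto\|\Psi(v)-A(v)\|$ is $2$-Lipschitz and depends only on $y$. So (7) implies

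$$\mathbb E\|\Psi(w)-A(w)\|^2\lesssim\delta d/n.\tag{11}$$

**Step 5: inversion.** Put $V=2\sqrt q+\tilde Dz$. Since $A(w)=A(m)+D_Rz$, the bounds (8)–(11) give

$$\mathbb E\|V-\Psi(w)\|^2\lesssim(\kappa^4\sqrt\alpha+\alpha^{-11}\omega)\,d/n.$$

Let $\hat w$ be the first point of a fixed countable dense set that minimizes $\|V-\Psi(\cdot)\|$ to within $\sqrt{\alpha d/n}$. The lower bound in (1) gives

$$\min(|\hat w-w|,1)\le\kappa\big(2\|V-\Psi(w)\|+\sqrt{\alpha d/n}\big).$$

Let $\check\theta$ be the projection of $\hat w-z$ onto the ball of radius $1/2$ about $\tilde\theta$. If $m$ lies in this ball, then $|\check\theta-m|\le\min(|\hat w-w|,1)$. Otherwise $|\check\theta-m|\le2|m-\tilde\theta|\le4|m-\tilde\theta|^2$. By Jensen's inequality,

$$\mathbb E|m-\tilde\theta|^4\le\mathbb E|\theta-\tilde\theta|^4\lesssim\kappa^8(d/n)^2\lesssim\kappa^4\alpha\,d/n.$$

Combining the two cases,

$$\mathbb E|\check\theta-m|^2\lesssim\kappa^6(\sqrt\alpha+\alpha^{-11}\omega)\,d/n.$$

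The point $\check\theta$ is a function of $x^k$ and $(\zeta_t,z)$, and the latter pair is independent of $(\theta,x^n)$. So $\check\theta$ is a randomized estimator, and averaging over its randomness does not increase its risk.

Finally, $\Sigma_k\preceq(n/k)\Sigma(y)$ and $n/k=1+O(\sqrt\alpha)$. Use Lemma B.1, the triangle inequality, and $(r+r')^2\le(1+\alpha^{1/4})r^2+2\alpha^{-1/4}r'^2$ to get

$$\mathbb E|\check\theta-\theta|^2\le(1+C\alpha^{1/4})\,\mathbb E\operatorname{Tr}\Sigma(y)+C\kappa^6(\alpha^{1/4}+\alpha^{-12}\omega)\,d/n.$$

The lemma follows from the lower bound in (5). ∎

### B.3 Proof of Theorem 4.1

**Part (a).** Fix $y$. Every estimator has risk at least $\mathbb E_y|\theta-m_n|^2$. By Lemma B.1 and (5),

$$\mathbb E_y|\theta-m_n|^2\ge(1-C\sqrt\delta)\operatorname{Tr}\Sigma(y).\tag{12}$$

Moreover $\sqrt\delta\le\sqrt\alpha+\alpha+\alpha^{-12}\omega_R(y)\lesssim\beta(y)$.

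**Part (b).** Let $\mathcal Y$ be the ball of centers allowed in the statement, and assume it is nonempty. Put $\rho=e^{\alpha n/d}$, which is at least $2^{1/\alpha}$. Then $|y|\le\rho$ on $\mathcal Y$, and $\sqrt{Rd}\le\rho$. Since $\alpha\le c\kappa^{-4}$, Lemma C.1 applies with $p=4$ and $\lceil n/2\rceil$ samples. So Lemma B.2 holds for every finitely supported law of $y$ on $\mathcal Y$.

Projecting an estimator onto the ball of radius $r$ about the origin adds at most $4\,\mathbb E_y[|\theta|^2\mathbf 1_{|\theta|>r}]$ to its risk. For large $r$, this is below $\alpha d/n$ throughout $\mathcal Y$. The estimators with values in that ball form a convex, weakly compact subset of $L^2$ of a probability measure equivalent to $\nu^{\otimes n}$. Each risk is convex, and is lower semicontinuous by Fatou's lemma, hence weakly lower semicontinuous.

We can therefore apply the minimax theorem (Fan, 1953) to the payoff

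$$\mathbb E_y|\hat\theta-\theta|^2-(1+C\beta(y))\operatorname{Tr}\Sigma(y),$$

averaged over finitely supported laws of $y$. It gives one estimator for which the payoff is nonpositive at every $y\in\mathcal Y$. This is the risk bound.

For this estimator and fixed $y$, orthogonality and (12) give

$$\mathbb E_y|\hat\theta-m_n|^2=\mathbb E_y|\hat\theta-\theta|^2-\mathbb E_y|m_n-\theta|^2\lesssim\beta(y)\operatorname{Tr}\Sigma(y).$$

By Lemma B.1 and convexity, $W_2^2(\mathrm{Law}_y(m_n-\theta),N(0,\Sigma(y)))\lesssim\delta d/n$. The triangle inequality finishes the proof. ∎

### B.4 Proof of Theorem 1.3

Take $y\sim N(y_0,\sigma^2-R)$, so that $\theta\sim N(y_0,\sigma^2)$. Lemma C.1, with $\rho=2+|y_0|+\sigma\sqrt d$, supplies the initial estimate for Lemma B.2. That lemma and Theorem 4.1(a) show that the Bayes risk differs from $\mathbb E\operatorname{Tr}\Sigma(y)$ by at most

$$C\,\mathbb E[\beta(y)\operatorname{Tr}\Sigma(y)]\le C\kappa^6\big(\alpha^{1/4}+2\alpha^{-13}\,\mathbb E\,\omega_R(y)\big)\,\mathbb E\operatorname{Tr}\Sigma(y),$$

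where we used (5). The relative error is at most $\epsilon$ unless $\mathbb E\,\omega_R(y)>\alpha^{14}$.

Now consider the single Brownian path that starts at $y_0$ and has total variance $\sigma^2$. For this path, $\mathbb E\,\omega_R(y)=\Lambda(R,R)$ for every $n$. Lemma 5.2 with $A=A'=\alpha^{-5}$ shows that the exceptional set has logarithmic size at most $6\alpha^{-14}\le K$. ∎

## C Useful results

The following is the classical Le Cam–Birgé construction, in the form we need.

**Lemma C.1** (Initial estimate). *Let the model be $\kappa$-conditioned. Let $p\ge4$, $\rho\ge2$ and $n\ge C\kappa^4p^2d\log\rho$. There is an estimator $\tilde\theta(x^n)$, depending only on the model, $n$ and $\rho$, such that*

$$\|\tilde\theta-\theta\|_p\lesssim\kappa^2\sqrt{pd/n}$$

*whenever $\theta=y+\sigma Z$ with $|y|\le\rho$ and $\sigma\sqrt d\le\rho$.*

*Proof.* We use the robust tests of Le Cam (1973) and Birgé (1983). For any $P,Q$, there is a test on $n$ samples with the following property. If the true law is within $h(P,Q)/4$ of one of the two, the test selects the other with probability at most $e^{-c_0nh^2(P,Q)}$.

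Put $\eta=\sqrt{d/n}$ and $\rho'=2\rho/\eta$. Take a maximal $\eta$-separated subset of the ball of radius $\rho'$, and test every pair of its points. Assign to each point the largest Hellinger distance to a point that beats it, or zero if none does. Let $\tilde\theta$ minimize this value.

Suppose $|\theta|\le\rho'$, and let $t_0$ be a net point within $\eta$ of $\theta$. Fix $u\in[C\kappa^2\eta,1]$ and put $v=u/(2\kappa)$. If $|\tilde\theta-\theta|>u$, then (1) puts $\tilde\theta$ at Hellinger distance at least $v$ from $t_0$. One of these two points beats the other. By the definition of $\tilde\theta$, in either case $t_0$ is beaten by some point at distance at least $v$.

We next count the net points within Hellinger distance $w\ge v$ of $t_0$.

- If $w<1/\kappa$, there are at most $(1+2\kappa w/\eta)^d\le e^{2\kappa wn\eta}$ of them.
- In any case, there are at most $(5\rho/\eta^2)^d\le e^{d\log(5\rho)+2n\eta}$.

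For large $C$, the count is therefore at most $e^{c_0nw^2/8}$ for all $w\ge v$. A union bound over the shells $[2^jv,2^{j+1}v)$ gives

$$P_\theta(|\tilde\theta-\theta|>u)\le\sum_{j\ge0}e^{-c_0n4^jv^2/2}\le e^{-cnu^2/\kappa^2}.$$

Integrating over $u\le1$ contributes $O(\kappa^2\sqrt{pd/n})$ to the $L^p$ norm.

It remains to handle the event that $|\theta|>\rho'$ or $|\tilde\theta-\theta|>1$. The first case requires $|Z|>\sqrt n$, so the event has probability at most $2e^{-cn/\kappa^2}$. By Cauchy–Schwarz, it contributes $O(\rho'e^{-cn/(2p\kappa^2)})$ to the $L^p$ norm. The assumption on $n$ gives

$$\frac n{p\kappa^2}\ge\frac{\sqrt{C\log\rho}}\eta,\qquad\log\frac{\rho'}\eta\lesssim\frac{\sqrt{\log\rho}}\eta.$$

For large $C$, this contribution is therefore $O(\eta)$. ∎
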